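# Plug-in bandwidth selection for piecewise smooth circular densities with unknown break points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bandwidth selection for a non-uniform circular density that is Hölder smooth of order $s>2$ between finitely many unknown points, where the density or its derivatives may jump. We propose a plug-in selector based on pairwise distances, which neither locates these points nor requires $s$. Suppose that the lowest derivative that jumps has order $d\le3$ and that $s\ge d+1$. Up to a factor $\log\log n$, the relative error with respect to the asymptotic optimal bandwidth is then of order $n^{-s/(2s+1)}$ for $d=0,3$, and $n^{-(s-1)/(2s+1)}$ for $d=1,2$. These rates are minimax, and the extra factor disappears when $s$ is known. If the density has three continuous derivatives and $s>17/4$, the relative error is asymptotically normal at rate $n^{-1/2}$. For every non-uniform piecewise $C^\infty$ density, continuous or not, it is $O_p(n^{-1/2+\varepsilon})$ for all $\varepsilon>0$. For compactly supported kernels and $s\ge9/4$, a corrected selector approximates the exact minimiser of the mean integrated squared error with the same accuracy.

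KEYWORDS: Circular data; Bandwidth selection; Plug-in rule; Discontinuous densities; Minimax rates.

AMS 2010 SUBJECT CLASSIFICATIONS: 62G07, 62G20

## 1 Introduction

Let $X_1,\dots,X_n$ be independent angles with a common density $f$, regarded as a $2\pi$-periodic function. For a bounded symmetric probability density $K$ supported by $[-1,1]$ and a bandwidth $0<h\le\pi$, consider the estimator

$$\hat f(\theta;h)=\frac1n\sum_{i=1}^nK_h(\theta-X_i),\tag{1}$$

where $K_h$ is periodic and equals $K(\theta/h)/h$ on $[-\pi,\pi[$. We write $\mathrm{MISE}(h)=\mathrm E\int_0^{2\pi}\{\hat f(\theta;h)-f(\theta)\}^2d\theta$.

For smooth $f$, the asymptotic minimiser $h^*$ of the MISE depends on $f$ only through $\theta_2(f)=\int_0^{2\pi}f''(\theta)^2d\theta$. Tenreiro (2022) estimates this functional by a truncated Fourier series. His Theorem 7 assumes that $f$ is non-uniform and Hölder smooth of order $s>2$ on the whole circle. With the best truncation point, it gives the relative error $O_p(n^{-\min\{1/2,\,2(s-2)/(2s+1)\}})$, and asymptotic normality at rate $n^{-1/2}$ when $s>9/2$.

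The limits of the problem under global smoothness are well understood. The optimal exponent for estimating $\theta_2(f)$ is $\min\{1/2,4(s-2)/(4s+1)\}$ (Bickel and Ritov 1988; Laurent 1997), and efficiency for $s>17/4$ does not require knowledge of $s$ (Efromovich and Low 1996). Hall and Marron (1991) and Fan and Marron (1992) give lower bounds for bandwidth selection. For recent work on the circle and the sphere, see Ameijeiras-Alonso (2022) and Durastanti (2026).

A single break point can destroy global smoothness. The wrapped exponential density has a jump, and the wrapped Laplace and triangular densities have kinks. In these cases the optimal bandwidth is no longer of order $n^{-1/5}$ (van Eeden 1985; Cline and Hart 1991). For linear data, van Es (1992) shows that least-squares cross-validation has relative error $n^{-1/4}$ in the presence of jumps and $n^{-1/8}$ in the presence of kinks. Standard plug-in rules are examined in this setting by van Es and Hoogstrate (1997).

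The first purpose of this paper is to obtain the conclusions of Tenreiro's theorem, for a new selector, when smoothness is assumed only between finitely many unknown points. The second is to determine how much accuracy such points necessarily cost. Table 1 summarises the outcome. The entries $2/11$ and $2/5$ come from the Bickel–Ritov exponent at $d+1/2$, the limiting Sobolev smoothness of a function whose $d$th derivative jumps.

| $d$ | Order of $h^*$ | Tenreiro (2022) | Best earlier exponent known to us | This paper (minimax) |
|---|---|---|---|---|
| 0 | $n^{-1/2}$ | not covered | $1/4$ | $s/(2s+1)$ |
| 1 | $n^{-1/4}$ | not covered | $1/8$ | $(s-1)/(2s+1)$ |
| 2 | $n^{-1/5}$ | not covered | $2/11$ | $(s-1)/(2s+1)$ |
| 3 | $n^{-1/5}$ | $2/7$ | $2/5$ | $s/(2s+1)$ |

Table 1: *Exponents of $1/n$ in the relative error, when the lowest derivative that jumps has order $d$ and the pieces have smoothness $s\ge4$.*

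Our method rests on the fact that the MISE depends on $f$ only through the density of $X_1-X_2$. That density is smooth on each side of the origin, wherever the break points of $f$ lie. We therefore estimate its one-sided derivatives at the origin, with a boundary kernel applied to the pairwise distances.

Several ingredients have precedents. Hjort (2026) uses the density of differences for bandwidth selection with smooth densities. The link between jumps and the odd terms of an autocorrelation expansion is classical in systematic sampling (see Kiêu, Souchet, and Istas 1999). Müller and Stadtmüller (1999) estimate a sum of squared jumps in regression from lagged differences, without locating the jumps. To our knowledge, the selector and the minimax rates in Table 1 are new.

Section 2 introduces the density classes, and Section 3 describes the optimal bandwidths. The selector and the main result, Theorem 4, are in Section 4. Lower bounds follow in Section 5 and conclusions in Section 6. The proofs are collected in Section 7.

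## 2 Piecewise smooth densities

### 2.1 The classes

Let $s=p+\alpha>2$, with $p\in\mathbb N$ and $\alpha\in\,]0,1]$, and let $A\ge1$. Our smoothness assumption is the following.

(F.1) There is a finite, possibly empty, subset $Z$ of the circle whose points are at least $1/A$ apart. On each component of $\mathbb R\setminus(Z+2\pi\mathbb Z)$, the density $f$ is $p$ times differentiable, $|f^{(r)}|\le A$ for $0\le r\le p$, and $|f^{(p)}(x)-f^{(p)}(y)|\le A|x-y|^\alpha$.

For $0\le r\le p$, put

$$J_r(z)=f^{(r)}(z+)-f^{(r)}(z-),\qquad S_r=\sum_{z\in Z}J_r(z)^2.$$

The *order* $d$ of $f$ is the least $r\le\min(p,3)$ with $S_r>0$. If there is no such $r$, we set $d=4$. In particular, $d=4$ when there are no break points. We denote by $\mathcal F(s,d,A)$ the set of densities of order $d$ that satisfy (F.1) and

(F.2) $S_d\ge1/A$ if $d\le3$;

(F.3) $\theta_2(f)\ge1/A$ if $d\ge2$.

These two conditions serve only to make our bounds uniform. Every non-uniform density satisfying (F.1) satisfies them once $A$ is large enough. Throughout, the constants $C$ and the order symbols are uniform over $\mathcal F(s,d,A)$.

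Let $q=q(d)=\min(2d+1,4)$, and define

$$\beta=\min(2s,\,s+d+1),\qquad \lambda=\max\Big(2\beta-2d-1,\ \beta+\frac12\Big),\qquad \rho=\frac{\beta-q}{\lambda}.\tag{2}$$

We always have $\beta>q$ and $\lambda>9/2$. Moreover:

- if $s\ge d+1$, then $\lambda=2s+1$ and $\rho=(s+d+1-q)/(2s+1)$, as in Table 1;
- if $s\le d+3/4$, then $\rho=4(s-2)/(4s+1)$;
- $\rho>1/2$ if and only if $d=4$ and $s>17/4$.

### 2.2 The density of a difference

The density of $X_1-X_2$ modulo $2\pi$ is the even function

$$\gamma(y)=\int_0^{2\pi}f(x)f(x+y)\,dx.$$

**Theorem 1.** *For $f\in\mathcal F(s,d,A)$ there are numbers $\gamma_j$, $0\le j<\beta$, bounded by $C$, such that $e(y)=\gamma(y)-\sum_{j<\beta}\gamma_j|y|^j$ satisfies*

$$|e(y)|\le C|y|^\beta\quad(|y|\le\pi),\qquad |e'(y)|\le Cy^{\beta-1}\quad(0<y<1/A).\tag{3}$$

*If $r\le\min(d,3)$ and $r+1/2<s$, then $2r+1<\beta$ and*

$$\gamma_{2r+1}=\frac{(-1)^{r+1}S_r}{2\,(2r+1)!}.\tag{4}$$

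*If $d\ge2$, then $\gamma_4=\theta_2(f)/24$.*

We set $\gamma_j=0$ for $j\ge\beta$. The coefficient $\gamma_q$ equals $-S_0/2$, $S_1/12$ or $\theta_2(f)/24$, according as $d=0$, $d=1$ or $d\ge2$. It is thus bounded away from zero on $\mathcal F(s,d,A)$.

## 3 MISE expansions and optimal bandwidths

Let $U$ and $U'$ be independent with density $K$, and put

$$R(K)=\int K(u)^2du,\qquad \nu_j=\mathrm E|U-U'|^j-2\mathrm E|U|^j\quad(j\ge1).$$

Write $m$ and $M$ for the smaller and the larger of $|U|$ and $|U'|$. By symmetry,

$$\nu_1=-\mathrm Em,\qquad \nu_2=0,\qquad \nu_3=\mathrm E(3Mm^2-m^3),\qquad \nu_4=6(\mathrm EU^2)^2.$$

Hence $\nu_q\gamma_q>0$ in every case, and we can define

$$h^*=\Big(\frac{R(K)}{q\,\nu_q\gamma_q\,n}\Big)^{1/(q+1)}.\tag{5}$$

We also denote by $h_{\rm MISE}$ any minimiser of the MISE over $]0,\pi]$.

Part a) below is the circular form of the known expansions cited in the introduction. It identifies $h^*$ as the asymptotic optimal bandwidth. Part b) shows how $h_{\rm MISE}$ can be recovered from approximations to $\gamma_q,\dots,\gamma_6$.

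**Theorem 2.** *Let $f\in\mathcal F(s,d,A)$.*

*a) As $h\to0$,*

$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+\nu_q\gamma_qh^q+O(n^{-1})+o(h^q).$$

*b) For real numbers $c_q,\dots,c_6$, put $\epsilon_j=(h^*)^{j-q}(c_j-\gamma_j)$. As $n\to\infty$ and $\max_j|\epsilon_j|\to0$, the equation*

$$n\sum_{j=q}^6j\,\nu_jc_jh^{j+1}=R(K)\tag{6}$$

*eventually has exactly one root $h(c)$ in $[h^*/4,4h^*]$. Both $h(c)/h^*$ and $h_{\rm MISE}/h^*$ tend to one, and*

$$\frac{h(c)}{h_{\rm MISE}}-1=-\frac{(1+o(1))\,\epsilon_q}{(q+1)\gamma_q}+O\Big(\sum_{j=q+1}^6|\epsilon_j|+(h^*)^{\beta-q}+n^{-3/5}\Big).\tag{7}$$

## 4 A plug-in bandwidth selector based on pairwise distances

To estimate $\gamma_j$ we need a kernel that annihilates every other nonnegative integer power of $|y|$. An ordinary symmetric higher-order kernel need not annihilate the odd powers, which are those created by the breaks. We use

$$\phi(v)=\frac{e^{-v^2/2}}{(2\pi)^{3/2}}\int_{-\pi}^{\pi}e^{t^2/2}\cos(tv)\,dt,\qquad G_j(u)=\frac{\phi(\log|u|)}{2|u|^{j+1}},\qquad G_j(0)=0.$$

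This construction is modelled on the classical proof that the lognormal law is not determined by its moments (Heyde 1963).

Let $D_{ik}\in[0,\pi]$ be the arc distance between $X_i$ and $X_k$. For a pilot bandwidth $b>0$, define

$$\hat\gamma_j(b)=\frac{2}{n(n-1)}\sum_{i<k}\frac1{b^{j+1}}G_j\Big(\frac{D_{ik}}b\Big).\tag{8}$$

Put $\psi_j=f^{(j)}/j!$ if $j$ is even and $j\le p$, the derivative being taken outside $Z$, and put $\psi_j=0$ otherwise. Let

$$\Lambda_j=\frac2n\sum_{i=1}^n\{\psi_j(X_i)-\mathrm E\psi_j(X_1)\},\qquad v_d(b)=\frac{b^{d+1/2}}{\sqrt n}+\frac1{n\sqrt b}.$$

The term $\Lambda_j$ is $O_p(n^{-1/2})$ and does not depend on $b$.

**Theorem 3.** *Let $f\in\mathcal F(s,d,A)$, $1\le j\le7$, $n^{-1/4}\le b\le1$ and $1\le x\le1/b$. With probability at least $1-Ce^{-x}$,*

$$|\hat\gamma_j(b)-\gamma_j-\Lambda_j|\le Cb^{-j}\{b^\beta+\sqrt x\,v_d(b)\}.\tag{9}$$

For $n\ge3$, the selector is defined in three steps.

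*Step 1: the order.* Let $\hat d$ be the least $r\in\{0,1,2,3\}$ such that $|\hat\gamma_{2r+1}(n^{-1/10})|>1/\log n$, with $\hat d=4$ if there is none. Put $\hat q=q(\hat d)$.

*Step 2: the coefficients.* Let $t_n=\log\log n$, and let $\mathcal B_n$ be the set of integer powers of $2$ in $[n^{-1/4},1]$. For $b\in\mathcal B_n$, let $I_j(b)$ be the closed interval with centre $\hat\gamma_j(b)$ and radius $t_nb^{-j}v_{\hat d}(b)$. Take the largest $b\in\mathcal B_n$ for which

$$\bigcap_{b'\in\mathcal B_n,\ b'\le b}I_j(b')\ne\emptyset,$$

and let $\hat\gamma_j$ be the midpoint of this intersection. This is the method of Lepski (1990), in the interval form of Goldenshluger and Nemirovski (1997).

*Step 3: the bandwidths.* Put

$$\hat h^*=\Big(\frac{R(K)}{\hat q\,|\nu_{\hat q}\hat\gamma_{\hat q}|\,n}\Big)^{1/(\hat q+1)},\tag{10}$$

with $\hat h^*=1$ if $\hat\gamma_{\hat q}=0$. Replace $q$ and $c_j$ in (6) by $\hat q$ and $\hat\gamma_j$, and let $\hat h$ be the positive root closest to $\hat h^*$. Take the smaller root in case of a tie, and $\hat h=\hat h^*$ if there is no positive root. The use of further MISE terms follows Hall, Sheather, Jones, and Marron (1991).

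None of these steps involves $s$, $d$, $A$ or $Z$.

**Theorem 4.** *Let $s>2$ and $f\in\mathcal F(s,d,A)$, and let $\lambda$ and $\rho$ be given by (2).*

a) Consistency and rates of convergence. *Uniformly over $\mathcal F(s,d,A)$,*

$$\frac{\hat h^*}{h^*}-1=O_p\big(n^{-1/2}+n^{-\rho}\log\log n\big).$$

*If Step 2 is replaced by $\hat\gamma_j=\hat\gamma_j(n^{-1/\lambda})$, the factor $\log\log n$ can be omitted.*

b) Asymptotic normality. *If $d=4$ and $s>17/4$, then for each fixed $f$,*

$$\sqrt n\Big(\frac{\hat h^*}{h^*}-1\Big)\xrightarrow{d}N\Big(0,\ \frac{4\,\mathrm{Var}f^{(4)}(X_1)}{25\,\theta_2(f)^2}\Big).$$

c) Exact optimal bandwidth. *If $d\le1$ or $s\ge9/4$, statements a) and b) also hold for $\hat h/h_{\rm MISE}$.*

Since $\rho\to1/2$ as $s\to\infty$, and the selectors do not depend on $s$, we obtain the following consequence.

**Corollary 1.** *Let $f$ be non-uniform, and suppose that it satisfies (F.1) for every $s$, with a fixed $Z$ and with $A$ depending on $s$. Then $\hat h^*/h^*-1$ and $\hat h/h_{\rm MISE}-1$ are $O_p(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

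When $\hat q=q$, the ratio $\hat h^*/h^*$ does not involve the kernel. For $d\ge2$, parts a) and b) therefore apply to all the kernels in Tenreiro (2022), including the von Mises kernel, on substituting $24|\hat\gamma_4|$ for $\theta_2(f)$ in his formula (29).

Under his hypotheses we have $d=4$. Theorem 4 then raises the exponent $2(s-2)/(2s+1)$ to $4(s-2)/(4s+1)$, both capped at $1/2$, and gives his limit law for $s>17/4$ instead of $s>9/2$. In that special case it recovers the known optimal exponent and threshold. The gain over the wider literature concerns $d\le3$.

## 5 Lower bounds

The rates in Table 1 cannot be improved, even by a selector that is given the break points.

**Theorem 5.** *Let $d\le3$, $s>2$ and $s\ge d+1$, and let $f_0\in\mathcal F(s,d,A)$ be bounded away from zero. Let $h(f)$ stand for either $h^*$ or $h_{\rm MISE}$. There are $c>0$ and densities $f_n\in\mathcal F(s,d,2A)$, with the same set $Z$ as $f_0$, such that for all large $n$ and every selector $\tilde h=\tilde h(X_1,\dots,X_n)$,*

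$$\max_{f\in\{f_0,f_n\}}\mathrm P_f\Big(\Big|\frac{\tilde h}{h(f)}-1\Big|\ge c\,n^{-\rho}\Big)\ge\frac14 .$$

For $s>17/4$ and large $A$, the rate $n^{-1/2}$ is therefore attainable uniformly over $\mathcal F(s,d,A)$ if and only if $d=4$.

The proof also explains why the rates are not monotone in $d$. For $d=0$ and $d=1$, the bandwidth depends on one-sided values of $f$ and $f'$, respectively. For $d=2$ and $d=3$, integration by parts shows that $\theta_2(f)$ is sensitive to $f'(z)$ and $f(z)$, respectively. The rates are those of estimating these local quantities.

## 6 Conclusions

Finitely many unknown break points do not prevent bandwidth selection at a nearly parametric rate, provided that the density is smooth enough between them. Pairwise distances suffice to attain the minimax rate when $d\le3$ and $s\ge d+1$.

Some questions remain. We prove no lower bound for $s<d+1$, and we do not claim that the factor $\log\log n$ is the smallest possible price of adaptation. The bounds are not uniform as the leading jumps vanish or the break points merge. The results for $h_{\rm MISE}$ concern estimator (1) only. Finally, the kernel $\phi$ and the thresholds were chosen for the asymptotic theory, and we have not studied their finite sample performance.

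## 7 Proofs

**Proof of Theorem 1:** We remove the jumps with periodic Bernoulli functions, as is customary in Fourier approximation (see Eckhoff 1995). Let $B_0$ be periodic with $B_0(x)=(\pi-x)/(2\pi)$ on $]0,2\pi[$, and let $B_l$ be the periodic primitive of $B_{l-1}$ with mean zero. Then $B_l$ is a polynomial on $]0,2\pi[$. Its $l$th derivative jumps by one at the origin, and its other derivatives do not jump. Moreover, $\int_0^{2\pi}B_l(x)e^{-ikx}dx=(ik)^{-l-1}$ for $k\ne0$. Put

$$\Phi=\sum_{z\in Z}\sum_{l=d}^pJ_l(z)B_l(\cdot-z),\qquad g=f-\Phi .$$

Since $Z$ has at most $2\pi A$ points, $g$ extends to a $p$ times differentiable function on the whole circle. Its derivatives are bounded by $C$, and $g^{(p)}$ is $\alpha$-Hölder with constant $C$.

Write $[u,w](y)=\int_0^{2\pi}u(x)w(x+y)dx$. Then $\gamma$ is the sum of the three even functions $[g,g]$, $[\Phi,g]+[g,\Phi]$ and $[\Phi,\Phi]$, which we treat in turn.

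First,

$$(-1)^p[g,g]^{(2p)}(y)=\|g^{(p)}\|_2^2-\tfrac12\|g^{(p)}(\cdot+y)-g^{(p)}\|_2^2=\|g^{(p)}\|_2^2+O(|y|^{2\alpha}).$$

Hence $[g,g]$ is an even polynomial plus a remainder $O(|y|^{2s})$, whose derivative is $O(|y|^{2s-1})$.

Second, the derivative of order $l+1$ of $[B_l(\cdot-z),g]$ is $(-1)^{l+1}\{g(z+y)-\bar g\}$, where $\bar g$ is the mean of $g$. As $l\ge d$, the function $[\Phi,g]+[g,\Phi]$ has $p+d+1$ bounded derivatives on the circle, the last being $\alpha$-Hölder. It is thus an even polynomial plus a remainder $O(|y|^{s+d+1})$, whose derivative is $O(|y|^{s+d})$.

Third, comparing Fourier coefficients gives

$$[B_l(\cdot-z),B_{l'}(\cdot-z')](y)=(-1)^{l+1}B_{l+l'+1}(y+z-z').\tag{11}$$

By the separation of the points of $Z$, the function $[\Phi,\Phi]$ is a polynomial with bounded coefficients on $[0,1/A[$.

Adding the three expansions, and absorbing the powers $j\ge\beta$ into the remainder, proves (3) for $|y|<1/A$. The first bound extends to $|y|\le\pi$ because $\gamma$ is bounded.

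Only $[\Phi,\Phi]$ contributes odd powers. For odd $j<\beta$, the jump of its $j$th derivative at the origin is therefore $2\,j!\,\gamma_j$, and (11) yields

$$2\,j!\,\gamma_j=\sum_{z\in Z}\ \sum_{\substack{l+l'=j-1\\ d\le l,l'\le p}}(-1)^{l+1}J_l(z)J_{l'}(z).$$

If $r\le d$ and $r+1/2<s$, then $2r+1<\beta$. For $j=2r+1$, the inner sum is empty when $r<d$ and reduces to $l=l'=d$ when $r=d$. This gives (4).

Finally, if $d\ge2$, then $f'$ is Lipschitz on the circle and $\gamma^{(4)}=[f'',f'']$ is continuous. Since $\beta>4$, we get $24\gamma_4=\theta_2(f)$. ■

**Proof of Theorem 2:** From $\mathrm E\hat f(\theta;h)=\mathrm Ef(\theta-hU)$ we obtain

$$\mathrm{MISE}(h)=\frac{R(K)}{nh}-\frac1n\mathrm E\gamma(h(U-U'))+\mathrm{ISB}(h),$$

where the integrated squared bias is

$$\mathrm{ISB}(h)=\mathrm E\gamma(h(U-U'))-2\mathrm E\gamma(hU)+\gamma(0).$$

By (4) and $\nu_2=0$, we have $\nu_j\gamma_j=0$ for $1\le j<q$. Put $\beta'=\min(\beta,7)$. Theorem 1 gives

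$$\mathrm{ISB}(h)=\sum_{j=q}^6\nu_j\gamma_jh^j+O(h^{\beta'}),$$

which proves a).

For $h<1/(2A)$, the second bound in (3) permits differentiation under the expectations. Since $\gamma'(y)=\gamma_1+O(y)$ on $]0,1/A[$,

$$nh^2\,\mathrm{MISE}'(h)=-R(K)+n\sum_{j=q}^6j\nu_j\gamma_jh^{j+1}+O\big(nh^{\beta'+1}+|\gamma_1|h^2+h^3\big).\tag{12}$$

We next show that $h_{\rm MISE}\to0$ uniformly. Let $N(f)=\|f-1/(2\pi)\|_2^2$. For $h\ge\delta>0$, Parseval's identity gives

$$N(f)\inf_{|t|\ge\delta}\{1-\mathrm E\cos(tU)\}^2\le\mathrm{ISB}(h)\le4N(f).$$

The infimum is positive because $U$ has a density. The upper bound, used at a small fixed $h$, shows that $N(f)$ is bounded away from zero on the class. The lower bound then shows that the MISE is bounded away from zero on $[\delta,\pi]$. As $\mathrm{MISE}(h^*)\to0$, the claim follows.

Consequently (12) vanishes at $h_{\rm MISE}$ for large $n$. With $x_n=h_{\rm MISE}/h^*$, this gives $x_n^{q+1}(1+o(1))=1+o(1)$, so $x_n\to1$. Define

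$$F_c(x)=\sum_{j=q}^6\frac{j\nu_jc_j}{q\nu_q\gamma_q}(h^*)^{j-q}x^{j+1},$$

so that (6) reads $F_c(h/h^*)=1$. We use (12) again, together with $h^*\asymp n^{-1/(q+1)}$ and the fact that $\gamma_1=0$ unless $q=1$. This gives

$$F_c(x_n)-1=\frac{\epsilon_q}{\gamma_q}x_n^{q+1}+O\Big(\sum_{j>q}|\epsilon_j|+(h^*)^{\beta-q}+n^{-3/5}\Big).$$

The coefficients of $F_c$ converge to those of $x^{q+1}$. Hence $F_c$ is eventually strictly increasing on $[1/4,4]$ and takes the value one at a single point $x_c$ of this interval, with $x_c\to1$. Between $x_c$ and $x_n$ its derivative is $q+1+o(1)$. The mean value theorem now gives (7). ■

**Proof of Theorem 3:** For every integer $l$, the Gaussian moment generating function gives

$$\int_{\mathbb R}\phi(v)e^{lv}dv=\frac1{2\pi}\int_{-\pi}^\pi e^{t^2/2}e^{(l+it)^2/2}dt=\frac{e^{l^2/2}}{2\pi}\int_{-\pi}^\pi e^{ilt}dt=\mathbb 1\{l=0\}.$$

Thus $\int_{\mathbb R}G_j(u)|u|^ldu=\mathbb 1\{l=j\}$. As $|\phi(v)|\le Ce^{-v^2/2}$, the function $G_j$ is bounded and decreases faster than every power at infinity.

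Let $H$ be the periodic function equal to $b^{-j-1}G_j(y/b)$ on $[-\pi,\pi]$. For fixed $a\ge0$, $N>0$ and integer $l\ge0$,

$$\int_{-\pi}^\pi H(y)|y|^ldy=\mathbb 1\{l=j\}+O(b^N),\qquad \int_{-\pi}^\pi|H(y)||y|^ady\le Cb^{a-j}.\tag{13}$$

Also $\|H\|_2\le Cb^{-j-1/2}$ and $\|H\|_\infty\le Cb^{-j-1}$. Statistic (8) is the U-statistic with kernel $H(\theta-\theta')$. We bound the three terms of its Hoeffding decomposition.

*The mean.* By (3) and (13),

$$\mathrm E\hat\gamma_j(b)=\int_{-\pi}^\pi H(y)\gamma(y)dy=\gamma_j+O(b^{\beta-j}).$$

*The linear term.* For $\theta\notin Z$ and $|y|\le\pi$, put

$$T_y(\theta)=f(\theta+y)-\sum_{l=0}^pf^{(l)}(\theta)\frac{y^l}{l!}.$$

We have $|T_y(\theta)|\le C|y|^s$ if the distance from $\theta$ to $Z$ exceeds $|y|$. The remaining values of $\theta$ form a set of measure at most $C|y|$. If $d>p$, there are no jumps and the same bound holds on that set. If $d\le p$, then $|T_y(\theta)|\le C|y|^d$ there, because $f^{(d-1)}$ is Lipschitz on the circle when $d\ge1$, and $f$ is bounded when $d=0$. Hence

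$$\|T_y\|_2\le C(|y|^s+|y|^{d+1/2}).$$

Let $\eta(\theta)=\int_{-\pi}^\pi H(y)f(\theta+y)dy-\psi_j(\theta)$. The odd moments of $H$ vanish by symmetry, so (13) and Minkowski's inequality give

$$\|\eta\|_2\le Cb^{-j}(b^s+b^{d+1/2}),\qquad \|\eta\|_\infty\le Cb^{-j}.$$

The linear term equals $\Lambda_j+2n^{-1}\sum_i\{\eta(X_i)-\mathrm E\eta(X_1)\}$. Since $f$ is bounded, Bernstein's inequality shows that, with probability at least $1-2e^{-x}$, the second summand has modulus at most

$$Cb^{-j}\big\{(b^s+b^{d+1/2})\sqrt{x/n}+x/n\big\}.$$

This is bounded by the right side of (9), because $b^s\sqrt{x/n}\le b^\beta+x/n$ and $x/n\le\sqrt x/(n\sqrt b)$.

*The degenerate term.* We use the following inequality (Giné, Latała, and Zinn 2000; Houdré and Reynaud-Bouret 2003). Let $W$ be a bounded symmetric kernel with $\mathrm EW(X_1,\theta)=0$ for all $\theta$. Put $V^2=\sup_\theta\mathrm EW(X_1,\theta)^2$, and let $\|W\|_{\rm op}$ be its norm as an integral operator on $L_2(f)$. For a universal $C$, with probability at least $1-Ce^{-x}$,

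$$\Big|\frac{2}{n(n-1)}\sum_{i<k}W(X_i,X_k)\Big|\le C\Big(\frac{V\sqrt x}{n}+\frac{\|W\|_{\rm op}\,x}{n}+\frac{Vx^{3/2}}{n^{3/2}}+\frac{\|W\|_\infty x^2}{n^2}\Big).$$

For the doubly centred version $W$ of $H(\theta-\theta')$, we have

$$V\le Cb^{-j-1/2},\qquad \|W\|_{\rm op}\le\|f\|_\infty\|H\|_1\le Cb^{-j},\qquad \|W\|_\infty\le Cb^{-j-1}.$$

Since $x\le1/b\le n^{1/4}$, each of the four terms is at most $Cb^{-j}\sqrt x/(n\sqrt b)$. This proves (9). ■

**Proof of Theorem 4:** Put $b_*=n^{-1/\lambda}$. Considering the two possible values of $\lambda$ in (2), we find

$$b^\beta\le v_d(b)\quad(b\le b_*),\qquad v_d(b_*)\le2b_*^\beta.\tag{14}$$

*The estimated order.* Let $r\le\min(d,3)$ and $r+1/2<s$. Then $2r+1<\beta$ and $\Lambda_{2r+1}=0$, so Theorem 3 gives

$$\hat\gamma_{2r+1}(n^{-1/10})-\gamma_{2r+1}=O_p\big(n^{-(\beta-2r-1)/10}+n^{-3/20}\big)=o_p(1/\log n).$$

If $d+1/2<s$, it follows from (4) and (F.2) that $\mathrm P(\hat d=d)\to1$.

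If $d+1/2\ge s$, every $r$ with $r+1/2<s$ has $\gamma_{2r+1}=0$, and hence $\mathrm P(\hat d+1/2\ge s)\to1$. On that event $d$ and $\hat d$ are both at least $2$, so $\hat q=q=4$. In this case $\lambda=2s+1/2$, which gives $b^s/\sqrt n\le1/(n\sqrt b)$ for $b\le b_*$. For such $b$, both $v_d(b)$ and $v_{\hat d}(b)$ lie between $1/(n\sqrt b)$ and $2/(n\sqrt b)$.

In either case, with probability tending to one,

$$\hat q=q\qquad\text{and}\qquad \tfrac12v_d(b)\le v_{\hat d}(b)\le2v_d(b)\quad\text{for all }b\le b_*.\tag{15}$$

*The estimated coefficients.* Apply Theorem 3 with $x=2t_n$ to all $j\le6$ and all $b\in\mathcal B_n$ with $b\le b_*$. This is allowed for large $n$. There are $O(\log n)$ such pairs, so the bounds hold simultaneously with probability $1-O(1/\log n)$.

By (14), (15) and $\sqrt{t_n}=o(t_n)$, with probability tending to one each of the corresponding intervals $I_j(b)$ contains $\gamma_j+\Lambda_j$. As $\lambda>4$, for large $n$ there is a point $b^\circ\in\mathcal B_n\cap\,]b_*/2,b_*]$. The intersection up to $b^\circ$ is then nonempty, so the intersection selected in Step 2 is contained in $I_j(b^\circ)$. Therefore, with probability tending to one,

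$$|\hat\gamma_j-\gamma_j-\Lambda_j|\le2t_n(b^\circ)^{-j}v_{\hat d}(b^\circ)\le Ct_nb_*^{\beta-j},\qquad q\le j\le6.\tag{16}$$

For the alternative choice $\hat\gamma_j=\hat\gamma_j(b_*)$, Theorem 3 and (14) show directly that the left side is $O_p(b_*^{\beta-j})$.

*Part a).* On the event $\hat q=q$, we have $\hat h^*/h^*=|\gamma_q/\hat\gamma_q|^{1/(q+1)}$. The result follows from (16), because $b_*^{\beta-q}=n^{-\rho}$, $\Lambda_q=O_p(n^{-1/2})$, and $|\gamma_q|$ is bounded away from zero.

*Part b).* Here $q=4$, $p\ge4$ and $\rho>1/2$. Thus (16) gives $\hat\gamma_4-\gamma_4=\Lambda_4+o_p(n^{-1/2})$, and

$$\frac{\hat h^*}{h^*}-1=-\frac{2}{5\theta_2(f)\,n}\sum_{i=1}^n\{f^{(4)}(X_i)-\mathrm Ef^{(4)}(X_1)\}+o_p(n^{-1/2}).\tag{17}$$

The summands are bounded, so the central limit theorem applies.

*Part c).* The assumption implies $\lambda\ge q+1$, and hence $h^*\le Cb_*$. Apply Theorem 2 b) with $c_j=\hat\gamma_j$. By (16),

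$$\epsilon_j=O_p\big(t_nn^{-\rho}+(h^*)^{j-q}n^{-1/2}\big),\qquad (h^*)^{\beta-q}=O(n^{-\rho}),$$

and $t_n$ can be omitted for the deterministic pilot. Both $h(c)/h^*$ and $\hat h^*/h^*$ tend to one in probability, so $\hat h=h(c)$ with probability tending to one. Formula (7) now gives the stated rates. If $\rho>1/2$, its remainder is $o_p(n^{-1/2})$, and (17) holds for $\hat h/h_{\rm MISE}$ as well. ■

**Proof of Theorem 5:** Choose $z\in Z$ with $J_d(z)\ne0$, and put $b=n^{-1/(2s+1)}=n^{-1/\lambda}$. Let $\chi$ be infinitely differentiable, supported by $[-1,1]$ and equal to one near zero. Set

$$w_0(t)=\begin{cases}t^d\chi(t)\,\mathbb 1\{t>0\},&d=0,1,\\ t^{3-d}\chi(t),&d=2,3.\end{cases}$$

Subtract from $w_0$ a smooth function with compact support in $]0,1[$, so as to obtain a function $w$ with integral zero. Let $f_n=f_0+u$, where $u$ is periodic and

$$u(\theta)=\delta\,b^sw\big((\theta-z)/b\big),\qquad|\theta-z|\le\pi.$$

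For a small fixed $\delta>0$ and large $n$, the function $f_n$ is a density in $\mathcal F(s,d,2A)$ with the same set $Z$. The Kullback–Leibler divergence between the two sample laws is at most

$$n\int_0^{2\pi}\frac{u^2}{f_0}\le C\delta^2nb^{2s+1}=C\delta^2 .$$

By Pinsker's inequality, we can fix $\delta$ so that their total variation distance is at most $1/2$.

We claim that

$$|\gamma_q(f_n)-\gamma_q(f_0)|\asymp b^{\beta-q}=n^{-\rho}.\tag{18}$$

For $d\le1$, the jump $J_d(z)$ changes by $\delta b^{s-d}$. Hence $S_d$ changes by $2\delta J_d(z)b^{s-d}(1+o(1))$, and $s-d=\beta-q$.

For $d=2,3$, the assumption $s\ge d+1$ gives

$$f_0''(z+y)=P(y)+J_d(z)\,y^{d-2}\mathbb 1\{y>0\}+O(|y|^{d-1}),$$

where $P$ is a polynomial of degree at most one. Integration by parts yields

$$\int f_0''u''=(-1)^{d+1}J_d(z)\,u^{(3-d)}(z)+O(b^{s+d-2}).$$

Here $u^{(3-d)}(z)=\delta b^{s+d-3}$, while $\|u''\|_2^2=O(b^{2s-3})=o(b^{s+d-3})$. Thus $\theta_2$ changes by an amount of exact order $b^{s+d-3}=b^{\beta-4}$. This proves (18).

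By (5) and (18),

$$|h(f_n)/h(f_0)-1|\asymp n^{-\rho}\tag{19}$$

when $h(f)$ is $h^*$.

To treat $h_{\rm MISE}$, fix $q<j\le6$. By Theorem 3 and (14), for $C$ large enough and each $f\in\{f_0,f_n\}$, the event

$$|\hat\gamma_j(b)-\gamma_j(f)|\le C(b^{\beta-j}+n^{-1/2})$$

has $\mathrm P_f$-probability at least $0.9$. The bound on total variation forces these two events to intersect. Since $h^*/b\to0$ and $\rho<1/2$, it follows that

$$(h^*)^{j-q}|\gamma_j(f_n)-\gamma_j(f_0)|=o(n^{-\rho}).$$

Also $(h^*)^{\beta-q}+n^{-3/5}=o(n^{-\rho})$. Now apply (7) with $c_j=\gamma_j(f_n)$, once at $f_0$ and once at $f_n$. The root $h(c)$ is the same in both applications, by its uniqueness and because $h^*(f_n)/h^*(f_0)\to1$. Together with (18), this proves (19) for $h_{\rm MISE}$.

By (19), for a small $c>0$ and large $n$, the events $\{|\tilde h/h(f)-1|<cn^{-\rho}\}$ for $f=f_0$ and $f=f_n$ are disjoint. Their probabilities under the respective laws therefore sum to at most $3/2$, so one of them is at most $3/4$. ■

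## References

Ameijeiras-Alonso, J. (2022), 'A Reliable Data-Based Smoothing Parameter Selection Method for Circular Kernel Estimation', arXiv:2211.10212.

Bickel, P.J., and Ritov, Y. (1988), 'Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates', *Sankhyā*, Ser. A, 50, 381–393.

Cline, D.B.H., and Hart, J.D. (1991), 'Kernel Estimation of Densities with Discontinuities or Discontinuous Derivatives', *Statistics*, 22, 69–84.

Durastanti, C. (2026), 'Adaptive Estimation of Sobolev-Type Energy Functionals on the Sphere', arXiv:2602.04823.

Eckhoff, K.S. (1995), 'Accurate Reconstructions of Functions of Finite Regularity from Truncated Fourier Series Expansions', *Mathematics of Computation*, 64, 671–690.

Efromovich, S., and Low, M. (1996), 'On Bickel and Ritov's Conjecture about Adaptive Estimation of the Integral of the Square of Density Derivative', *The Annals of Statistics*, 24, 682–686.

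Fan, J., and Marron, J.S. (1992), 'Best Possible Constant for Bandwidth Selection', *The Annals of Statistics*, 20, 2057–2070.

Giné, E., Latała, R., and Zinn, J. (2000), 'Exponential and Moment Inequalities for U-Statistics', in *High Dimensional Probability II*, Boston: Birkhäuser, pp. 13–38.

Goldenshluger, A., and Nemirovski, A. (1997), 'On Spatially Adaptive Estimation of Nonparametric Regression', *Mathematical Methods of Statistics*, 6, 135–170.

Hall, P., and Marron, J.S. (1991), 'Lower Bounds for Bandwidth Selection in Density Estimation', *Probability Theory and Related Fields*, 90, 149–173.

Hall, P., Sheather, S.J., Jones, M.C., and Marron, J.S. (1991), 'On Optimal Data-Based Bandwidth Selection in Kernel Density Estimation', *Biometrika*, 78, 263–269.

Heyde, C.C. (1963), 'On a Property of the Lognormal Distribution', *Journal of the Royal Statistical Society*, Ser. B, 25, 392–393.

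Hjort, N.L. (2026), 'Towards Semiparametric Bandwidth Selectors for Kernel Density Estimators', arXiv:2602.13518.

Houdré, C., and Reynaud-Bouret, P. (2003), 'Exponential Inequalities, with Constants, for U-Statistics of Order Two', in *Stochastic Inequalities and Applications*, Basel: Birkhäuser, pp. 55–69.

Kiêu, K., Souchet, S., and Istas, J. (1999), 'Precision of Systematic Sampling and Transitive Methods', *Journal of Statistical Planning and Inference*, 77, 263–279.

Laurent, B. (1997), 'Estimation of Integral Functionals of a Density and its Derivatives', *Bernoulli*, 3, 181–211.

Lepski, O.V. (1990), 'On a Problem of Adaptive Estimation in Gaussian White Noise', *Theory of Probability and Its Applications*, 35, 454–466.

Müller, H.-G., and Stadtmüller, U. (1999), 'Discontinuous versus Smooth Regression', *The Annals of Statistics*, 27, 299–337.

Tenreiro, C. (2022), 'Kernel Density Estimation for Circular Data: A Fourier Series-Based Plug-in Approach for Bandwidth Selection', *Journal of Nonparametric Statistics*, 34, 377–406.

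van Eeden, C. (1985), 'Mean Integrated Squared Error of Kernel Estimators When the Density and Its Derivative Are Not Necessarily Continuous', *Annals of the Institute of Statistical Mathematics*, 37, 461–472.

van Es, B. (1992), 'Asymptotics for Least Squares Cross-Validation Bandwidths in Nonsmooth Cases', *The Annals of Statistics*, 20, 1647–1657.

van Es, A.J., and Hoogstrate, A.J. (1997), 'How Much Do Plug-in Bandwidth Selectors Adapt to Non-Smoothness?', *Journal of Nonparametric Statistics*, 8, 185–197.
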